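# A Short Proof and a Correction of the Limit Theorem for Simple Difference-in-Differences in Fixed-$T$ Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown, Butts and Westerlund (2023) claim that their common correlated effects estimator of the average treatment effect on the treated is asymptotically standard normal when studentized by the dispersion of the unit-level estimates. The claim is false as stated, so it cannot be proved at full strength. In a Gaussian model satisfying all their assumptions, the limit is $N(0,2)$. We derive an exact identity for the estimator and use it to prove, in a few lines and for every admissible number of factors, the theorem with one missing term restored. Under regularity conditions, the original statement holds if and only if the mean factor loading of the treated group is zero. A modified estimator and standard error satisfy both original conclusions without that restriction.

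## 1 Introduction

An imputed counterfactual carries sampling error from two sources, the treated units and the units from which the imputation is learned. The second error is shared by all treated units. It therefore does not average out, and it does not show up in the dispersion of their estimated treatment effects.

Brown, Butts and Westerlund (2023), henceforth BBW, impute counterfactuals by the common correlated effects (CCE) method of Pesaran (2006), using never-treated averages as factor proxies. Their Theorem 1 asserts asymptotic normality with a variance that is estimated by just this dispersion. As they describe it, the proof follows inconsistent loading estimates through a rotation, establishes mixed normality, and distinguishes whether or not the proxies outnumber the factors.

In this paper we replace that argument with two algebraic facts. The estimated slopes cancel, leaving a linear contrast of each unit's own outcomes, and this contrast annihilates the never-treated averages exactly. The resulting proof needs no limit theory for slopes, loadings or factors, and no case distinction. It also exposes a term that BBW's theorem omits. We show that the theorem is false (Proposition 1), prove it with the term restored (Theorem 1), determine when the term is negligible (Theorem 2 and Corollary 1), and restore standard inference (Theorem 3).

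Several of the ideas have precedents. Brown, Schmidt and Wooldridge (2021) adjust fixed-$T$ inference on CCE slopes for the estimation of the averages. A term involving the mean treated loading appears in the large-$T$ analysis of Bai and Ng (2021). The rescaling of redundant averages in the proof of Theorem 2 comes from Karabiyik, Reese and Westerlund (2017) and Westerlund, Petrova and Norkute (2019). Imbens, Kallus and Mao (2021) impute by weighting pre-treatment outcomes and regularize towards the smallest valid weights. Theorem 3 applies their idea to CCE moments. Juodis (2022) regularizes CCE in a different way. We know of no other proof or earlier correction of BBW's theorem.[^1]

Sections 2 and 3 set out the model and the estimators. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The appendix contains all proofs.

[^1]: We refer to the version dated May 24, 2023. Its online appendix, which defines the asymptotic variance, was not available to us. Our counterexample applies whatever that definition is.

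## 2 The model

There are $N$ units and a fixed number $T$ of periods. The units in $\mathcal I_g$ are first treated in period $g$, and those in $\mathcal I_\infty$ are never treated. The earliest treatment date is $g_{\min}$, and treatment is not anticipated. The untreated outcome and the $m$ untreated covariates satisfy

$$
y_{i,s}(\infty)=\beta_i'x_{i,s}(\infty)+\alpha_i'f_s+\varepsilon_{i,s},\qquad x_{i,s}(\infty)=\lambda_i'f_s+v_{i,s},
$$

where $f_s$ contains $r$ unobserved factors. Untreated values of $z_{i,s}=[y_{i,s},x_{i,s}']'$ therefore equal $\Lambda_i'f_s+e_{i,s}$, with

$$
\Lambda_i=[\gamma_i,\lambda_i],\qquad \gamma_i=\alpha_i+\lambda_i\beta_i,\qquad e_{i,s}=[\varepsilon_{i,s}+\beta_i'v_{i,s},\,v_{i,s}']'.
$$

Fix a group $g$ and a period $t\ge g$. The effect on unit $i\in\mathcal I_g$ is $\Delta+\upsilon_{i,t}$, where $\upsilon_{i,t}$ has mean zero and $\Delta=\Delta_{g,t}$ is the average treatment effect on the treated (ATT). Treatment may affect the covariates in any way. Put

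$$
k=m+1,\qquad p=g_{\min}-1,\qquad n=|\mathcal I_g|,\qquad n_0=|\mathcal I_\infty|.
$$

Stack the periods $1,\dots,p,t$ as rows. This turns $f_s'$, $z_{i,s}'$, $e_{i,s}'$ and $y_{i,s}$ into $F$, $Z_i$, $E_i$ and $Y_i$. Let $\iota$ be the last unit vector of $\mathbb R^{p+1}$, and let $u_i$ be the first column of $E_i$ plus $\upsilon_{i,t}\iota$. Then

$$
Z_i=F\Lambda_i+E_i\quad(i\in\mathcal I_\infty),\qquad Y_i=\Delta\iota+F\gamma_i+u_i\quad(i\in\mathcal I_g).\tag{1}
$$

We write $\bar Z,\bar\Lambda,\bar E$ for averages over $\mathcal I_\infty$, and $\bar Y,\bar\gamma,\bar u$ for averages over $\mathcal I_g$. The first $p$ rows of $F$, $Y_i$ and $\bar Y$ are denoted $f$, $y_i$ and $\bar y$. The $p\times m$ matrix of pre-treatment covariates is $x_i$. For $A$ of full row rank, $A^+=A'(AA')^{-1}$. All norms are Euclidean (Frobenius).

## 3 The estimators

### 3.1 The original estimator

BBW's factor proxies are the rows of $\bar Z$. Call its first $p$ rows $\hat f$ and its last row $\hat f_t'$. Given the pooled CCE slope estimate $\hat\beta$, they compute

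$$
\hat a_i=(\hat f'\hat f)^{-1}\hat f'(y_i-x_i\hat\beta),\qquad 
\hat\lambda_i=(\hat f'\hat f)^{-1}\hat f'x_i,\qquad
\hat\Delta_i=y_{i,t}-\hat\beta'\hat\lambda_i'\hat f_t-\hat a_i'\hat f_t .
$$

Their estimator $\hat\Delta$ and variance estimator $\hat\sigma^2$ are the sample mean and sample variance of $\hat\Delta_i$ over $\mathcal I_g$. The resulting $t$-ratio is $S_N=\sqrt n(\hat\Delta-\Delta)/\hat\sigma$.

For a matrix $A$ with last row $a'$ whose first $p$ rows $A_0$ have full column rank, define

$$
C(A)=\begin{bmatrix}-A_0(A_0'A_0)^{-1}a\\ 1\end{bmatrix}.
$$

The map $C$ is continuous, $C(A)'A=0$, and $C(AH)=C(A)$ for invertible $H$. Put $\hat c=C(\bar Z)$.

**Lemma 1.** *If the estimator is defined and $\bar\Lambda$ has rank $r$, then for every $i\in\mathcal I_g$,*

$$
\hat\Delta_i-\Delta=\hat c'\big(u_i-\bar E\bar\Lambda^+\gamma_i\big).\tag{2}
$$

With $b_N=\bar\Lambda^+\bar\gamma$, averaging gives

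$$
\hat\Delta-\Delta=\hat c'\bar u+B_N,\qquad B_N=-\hat c'\bar Eb_N.\tag{3}
$$

The term $\bar E\bar\Lambda^+\gamma_i$ in (2) is of order $N^{-1/2}$. It is thus negligible for any one unit, and negligible in $\hat\sigma^2$. Its average, however, is of the same order as $\bar u$.

### 3.2 A corrected estimator

For a ridge parameter $h\geq0$, let

$$
\tilde w=\hat f(\hat f'\hat f+hI)^{-1}\hat f_t,\qquad 
\tilde c=[-\tilde w',1]',\qquad 
\tilde b=(\hat f'\hat f+hI)^{-1}\hat f'\bar y .
$$

With $s_g^2$ and $s_\infty^2$ denoting sample variances over $\mathcal I_g$ and $\mathcal I_\infty$, define

$$
\tilde\Delta=\tilde c'\bar Y,\qquad 
\tilde\sigma^2=s_g^2(\tilde c'Y_i)+\frac{n}{n_0}\,s_\infty^2(\tilde c'Z_i\tilde b).\tag{4}
$$

At $h=0$ we have $\tilde\Delta=\hat\Delta$, and $\tilde\sigma^2$ is $\hat\sigma^2$ plus a never-treated contribution. Neither quantity uses $r$.

## 4 Asymptotic results

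BBW impose eight assumptions:

1. $g_{\min}>m+2$.
2. The group shares have probability limits in $(0,1)$.
3. Slopes and treatment effects deviate from their means by independent, mean-zero terms with finite fourth moments.
4. The errors are independent across units, with zero means and finite fourth moments.
5. Factors, group memberships, errors and the deviations in 3 are mutually independent.
6. $\operatorname{rank}\bar\Lambda=r\le k$ almost surely.
7. $\sum_{s=1}^T f_sf_s'$ is positive definite for every $T$.
8. $N^{-1}\sum_i x_i'Mx_i$ has a positive definite probability limit, where $M=I-\hat f(\hat f'\hat f)^{-1}\hat f'$.

Their Theorem 1 states that, for a suitable and possibly random $\sigma^2$,

$$
\sqrt n(\hat\Delta-\Delta)/\sigma\to_d N(0,1)\qquad\text{and}\qquad\hat\sigma^2-\sigma^2\to_p0.\tag{5}
$$

**Proposition 1.** *Let $m\ge0$ and $T=m+3$. Treat a randomly chosen half of the units in period $T$, with no effect. Let $r=1$, $f_s=1$, $\alpha_i=1$, $\lambda_i=0$ and $\beta_i=0$, and let all $\varepsilon_{i,s}$ and all entries of $v_{i,s}$ be independent $N(0,1)$. Then Assumptions 1–8 hold, but $S_N\to_dN(0,2)$, and no choice of $\sigma^2$ satisfies (5).*

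We now turn to what is true. We condition on the factors and group memberships and treat them as nonrandom. Results on $\hat\Delta$ presuppose that it is defined with probability tending to one. When $\hat f'\hat f$ is singular we set $\hat c=\iota$, which affects no limit. Below, $K$ is a finite constant.

**Assumption A.** $p\ge k$, and $n/N$ and $n_0/N$ have positive limits. We write $\kappa=\lim n/n_0$.

**Assumption B.** The $E_i$ $(i\in\mathcal I_\infty)$ and $u_i$ $(i\in\mathcal I_g)$ are independent, with zero means and with $\mathbb E\|E_i\|^4,\mathbb E\|u_i\|^4\le K$. The $u_i$ are jointly independent of the never-treated data. The eigenvalues of $\Omega_N=n^{-1}\sum_{i\in\mathcal I_g}\mathbb E u_iu_i'$ are at least $1/K$.

**Assumption C.** $\bar\Lambda$ has rank $r$, $\bar\Lambda^+=O_p(1)$, and $N^{-1}\sum_i\|\Lambda_i\|^2=O_p(1)$.

These correspond to Assumptions 1–6. We have added the uniform bounds, the eigenvalue floor, and the independence of treated errors from never-treated loadings, none of which BBW list. Apart from the bounds, heteroskedasticity and serial correlation are unrestricted. The model of Proposition 1 satisfies every assumption in this section.

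**Theorem 1.** *Under Assumptions A–C, for any $r\le m+1$ and with $\sigma^2=\hat c'\Omega_N\hat c$, as $N\to\infty$,*

*(a) $\sqrt n(\hat\Delta-\Delta-B_N)/\sigma\to_dN(0,1)$;*

*(b) $\hat\sigma^2/\sigma^2\to_p1$;*

*(c) $\sqrt n|B_N|/\sigma\le O_p(1)\|\bar\gamma\|$.*

*In particular, $S_N\to_dN(0,1)$ whenever $\bar\gamma\to_p0$.*

This is BBW's theorem with $B_N$ restored and with (b) in ratio form. Its proof does not require $\hat c$ to converge, or even to stay bounded, which is why redundant proxies need no separate treatment. To determine the effect of $B_N$, we let the averages converge.

**Assumption D.** $f$ has rank $r$. There are nonrandom limits $\bar\Lambda\to_p\Lambda$, $\bar\gamma\to_p\gamma$, $\Omega_N\to\Omega$ and $n_0^{-1}\sum_{i\in\mathcal I_\infty}\operatorname{Var}(\operatorname{vec}E_i)\to\Psi$, with $\Lambda$ of rank $r$.

Let $U\sim N(0,\Omega)$, and let $W$ be an independent $(p+1)\times k$ matrix with $\operatorname{vec}W\sim N(0,\Psi)$. Put $b=\Lambda^+\gamma$. Let the columns of $Q$ form a basis of the null space of $\Lambda$, with $Q$ empty when $r=k$.

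**Theorem 2.** *Suppose that Assumptions A–D hold and $\Psi$ is positive definite. Let $c=C([F,WQ])$. Then*

*(a) $\hat c\to_d c$ and $\sqrt n(\hat\Delta-\Delta)\to_dc'(U-\sqrt\kappa\,Wb)$;*

*(b) $S_N\to_d\xi-R$, where $R=\sqrt\kappa\,c'Wb/\sqrt{c'\Omega c}$ and $\xi\sim N(0,1)$ is independent of $R$;*

*(c) if $\gamma\ne0$, then $\lim P(|S_N|\le z)<2\Phi(z)-1$ for every $z>0$.*

**Corollary 1.** *Under the conditions of Theorem 2, some $\sigma^2$ satisfies (5) if and only if $\gamma=0$.*

Since $f$ has rank $r$, the condition $\gamma=0$ says that the treated group's mean outcome tends to zero in every pre-treatment period. In all other cases, BBW's confidence intervals undercover at every nominal level. The last result removes the restriction.

**Theorem 3.** *Suppose that Assumptions A–D hold. Let $h=h_N$ be nonrandom, with $Nh\to\infty$ and $\sqrt Nh\to0$, for example $h=N^{-3/4}$. Put $c_0=C(F)$ and $\sigma_0^2=c_0'\Omega c_0+\kappa\operatorname{Var}(c_0'Wb)$. Then, for any $r\le m+1$,*

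*(a) $\sqrt n(\tilde\Delta-\Delta)/\sigma_0\to_dN(0,1)$;*

*(b) $\tilde\sigma^2\to_p\sigma_0^2$.*

*If $r=m+1$, the same holds with $h=0$, that is, for BBW's own estimator $\hat\Delta$.*

## 5 Analytical illustrations

Suppose first that $r=k$, that the two groups have the same mean outcome loading, and that $\Omega$ equals the covariance matrix of the first column of $W$. Then $b$ is the first unit vector and $c$ is nonrandom, so $S_N\to_dN(0,1+\kappa)$. A nominal 95% interval has limiting coverage of about 92%, 83% and 62% for $\kappa=1/4$, $1$ and $4$, respectively.

Consider next BBW's Monte Carlo design. It has Gaussian errors with nonsingular $\Psi$, and $\gamma$ equals $[2,2]'$ or $[2,3]'$. By Corollary 1, (5) fails there too. Their tables report bias and mean squared error, which do not reveal the problem.

A final example shows why we use a ridge when $r<k$. Take $m=r=1$, $\Lambda=[1,1]$ and $\gamma=1$. Let the entries of $W$ be independent with unit variance, except for the last entry of the first column, which has variance 3. With $Q=[1,-1]'$ and $X=WQ$, we get $\mathbb E(Wb\mid X)=(\iota'X/4)\iota$. Given $X$, the limit in Theorem 2(a) is therefore normal with mean $-\sqrt\kappa\,\iota'X/4$, which is almost surely nonzero. A redundant proxy can thus shift the conditional mean as well as the conditional variance. The ridge removes the dependence of the limiting contrast on $X$.

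## 6 Conclusion

BBW's estimator is a contrast of treated outcomes that annihilates the never-treated averages. This observation gives a short derivation of its limit theory, and it shows that their Theorem 1 omits a first-order term. Under the conditions of Theorem 2, their statement is correct exactly when the mean treated loading is zero. The quantities in (4) give valid inference for any mean loading and any $r\le m+1$. Our results are pointwise in the model, and we have not treated observed factors or the split into direct and indirect effects.

## Appendix: Proofs

We use two standard facts.

**(F1)** The Berry–Esseen inequality (Feller, 1971, Section XVI.5). If $X_1,\dots,X_n$ are independent with zero means and variances summing to one, then $\sup_x|P(\sum_i X_i\le x)-\Phi(x)|\le6\sum_i\mathbb E|X_i|^3$.

**(F2)** Let the vectors $a_i$ be independent, with zero means and uniformly bounded fourth moments, and let $n^{-1}\sum_i\|\delta_i\|^2\to_p0$. Then the sample covariance matrix of $a_i+\delta_i$ differs from $n^{-1}\sum_i\mathbb Ea_ia_i'$ by $o_p(1)$. For $\delta_i=0$ this follows from Chebyshev's inequality, and Cauchy–Schwarz bounds the terms involving $\delta_i$.

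Assumptions A and B also give $\bar E=O_p(N^{-1/2})$ and $\bar u=O_p(N^{-1/2})$.

### Proof of Lemma 1

Since $\hat\lambda_i\hat\beta+\hat a_i=(\hat f'\hat f)^{-1}\hat f'y_i$, we have $\hat\Delta_i=\hat c'Y_i$. Multiplying $0=\hat c'\bar Z=\hat c'(F\bar\Lambda+\bar E)$ on the right by $\bar\Lambda^+$ gives $\hat c'F=-\hat c'\bar E\bar\Lambda^+$. Now apply $\hat c'$ to the second equation in (1) and use $\hat c'\iota=1$. ∎

### Proof of Theorem 1

Put $d=\hat c/\sigma$. Then $d'\Omega_Nd=1$ and $\|d\|^2\le K$, and $d$ depends only on the never-treated data.

(a) By (3), the statistic equals $n^{-1/2}\sum_{i\in\mathcal I_g}d'u_i$. Given $d$, the summands are independent and centered, the sum has variance one, and $\mathbb E(|d'u_i|^3\mid d)\le K^{9/4}$. By (F1), the conditional distribution function is within $6K^{9/4}/\sqrt n$ of $\Phi$. Take expectations over $d$.

(b) By (2), $\hat\sigma^2=\hat c'\hat\Omega\hat c$, where $\hat\Omega$ is the sample covariance matrix of $u_i-\bar E\bar\Lambda^+\gamma_i$. Since $n^{-1}\sum_{i\in\mathcal I_g}\|\bar E\bar\Lambda^+\gamma_i\|^2=O_p(N^{-1})$, (F2) gives

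$$
|\hat\sigma^2/\sigma^2-1|=|d'(\hat\Omega-\Omega_N)d|\le K\|\hat\Omega-\Omega_N\|\to_p0 .
$$

(c) We have $\sqrt n|B_N|/\sigma\le\sqrt K\,\|\sqrt n\bar E\|\,\|\bar\Lambda^+\|\,\|\bar\gamma\|$. The final assertion follows from (a)–(c) and Slutsky's theorem. ∎

### Proof of Theorem 2

Lyapunov's central limit theorem and the Cramér–Wold device give

$$
(\sqrt{n_0}\,\bar E,\ \sqrt n\,\bar u)\to_d(W,U).\tag{6}
$$

(a) Let $Q_N=(I-\bar\Lambda^+\bar\Lambda)Q$, so that $\bar\Lambda Q_N=0$ and $Q_N\to_pQ$. Since $[\Lambda^+,Q]$ is invertible, so is $H_N=[\bar\Lambda^+,\sqrt{n_0}\,Q_N]$ with probability tending to one. Jointly with (6),

$$
\bar ZH_N=[F+\bar E\bar\Lambda^+,\ \sqrt{n_0}\,\bar EQ_N]\to_d[F,WQ].
$$

The first $p$ rows of the limit have rank $k$ almost surely, because $f$ has rank $r$, $WQ$ has a density, and $p\ge k$. Hence $\hat c=C(\bar ZH_N)\to_dc$, jointly with (6). As $b_N\to_pb$, equation (3) gives (a).

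(b) By Theorem 1(b) and continuous mapping, $S_N\to_d\xi-R$ with $\xi=c'U/\sqrt{c'\Omega c}$. Given $W$, which determines $c$ and $R$, the variable $\xi$ is $N(0,1)$.

(c) If $\gamma\ne0$, then $\Lambda b\neq0$. So $[Q,b]$ has full column rank and $(WQ,Wb)$ has a joint density. The nonzero vector $c$ is a function of $WQ$, and therefore $R\ne0$ almost surely. The function $x\mapsto\Phi(x+z)-\Phi(x-z)$ has its unique maximum at zero. Since $\xi-R$ has a continuous distribution,

$$
\lim P(|S_N|\le z)=\mathbb E[\Phi(R+z)-\Phi(R-z)]<2\Phi(z)-1.\qquad∎
$$

### Proof of Corollary 1

If $\gamma=0$, take $\sigma^2=\hat c'\Omega_N\hat c$. This is $O_p(1)$ by Theorem 2(a), so Theorem 1 yields (5).

Conversely, suppose that (5) holds for some $\sigma^2$. Since $\hat c'\Omega_N\hat c\ge1/K$, Theorem 1(b) keeps $\hat\sigma^2$ away from zero in probability. Then (5) implies $\hat\sigma/\sigma\to_p1$, and hence $S_N\to_dN(0,1)$. By Theorem 2(c), $\gamma=0$. ∎

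### Proof of Proposition 1

Assumptions 1–7 are immediate. For Assumption 8, note that $\hat f$ has a density, so $M$ is almost surely a projection of rank $p-k=1$. Write $x_{i}^{(j)}$ for the $j$th column of $x_i$. The $(j,l)$ entry of the matrix in Assumption 8 is $\operatorname{tr}(M\,N^{-1}\sum_i x_i^{(l)}x_i^{(j)\prime})$. By the law of large numbers, it tends to one if $j=l$ and to zero otherwise.

Assumptions A–D hold with $\kappa=1$, $\Omega=I$, $\Psi=I$, $\Lambda=[1,0,\dots,0]$ and $\gamma=1$. Here $Wb$ is the first column of $W$, and $c$ depends only on the other columns. Hence $R\sim N(0,1)$, and Theorem 2(b) gives $S_N\to_dN(0,2)$. Corollary 1 rules out (5). ∎

The case $m=0$, which BBW explicitly allow, can be checked without any of our theorems. Let $\bar\varepsilon_g$ and $\bar\varepsilon_\infty$ be the group means of the stacked errors $\varepsilon_i$. Then

$$
\hat\Delta_i=\hat c'(\varepsilon_i-\bar\varepsilon_\infty),\qquad \hat\Delta=\hat c'(\bar\varepsilon_g-\bar\varepsilon_\infty),\qquad \hat c\to_p[-\tfrac12,-\tfrac12,1]'.
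$$

Thus $\sqrt n\hat\Delta\to_dN(0,3)$, whereas $\hat\sigma^2\to_p3/2$.

### Proof of Theorem 3

We first record the usual convergence argument for Tikhonov regularization (see Engl, Hanke and Neubauer, 1996, Chapter 5).

**Lemma 2.** *Let $A_N\to_pA$ and $x_N\to_px=A'a$, with $A$ and $a$ nonrandom, and let $q_N-A_Nx_N=O_p(N^{-1/2})$. If $h\to0$ and $Nh\to\infty$, then $\tilde x=(A_N'A_N+hI)^{-1}A_N'q_N\to_px$.*

*Proof.* The vector $\tilde x$ minimizes $\|q_N-A_N\theta\|^2+h\|\theta\|^2$ over $\theta$. Comparison with $\theta=x_N$ gives

$$
\|q_N-A_N\tilde x\|^2+h\|\tilde x\|^2\le O_p(N^{-1})+h\|x_N\|^2 .
$$

Hence $\|\tilde x\|^2\le\|x\|^2+o_p(1)$ and $q_N-A_N\tilde x\to_p0$. As $q_N\to_pAx$, it follows that $A(\tilde x-x)\to_p0$. Therefore

$$
\|\tilde x-x\|^2=\|\tilde x\|^2-\|x\|^2-2a'A(\tilde x-x)\le o_p(1).\qquad∎
$$

Write $c_0=[-w_0',1]'$, and note that $\hat f\to_pf\Lambda$. We apply Lemma 2 twice.

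- Take $(A_N,q_N,x_N)=(\hat f',\hat f_t,w_0)$, for which $\tilde x=\tilde w$. The residual is $\bar Z'c_0=\bar E'c_0=O_p(N^{-1/2})$. Also, $w_0$ lies in the range of $f$, which is that of $f\Lambda$. So $\tilde c\to_pc_0$.
- Take $(A_N,q_N,x_N)=(\hat f,\bar y,b_N)$, for which $\tilde x=\tilde b$. The residual consists of the first $p$ rows of $\bar u-\bar Eb_N=O_p(N^{-1/2})$. Also, $b$ lies in the range of $\Lambda'$, which is that of $\Lambda'f'$. So $\tilde b\to_pb$.

(a) Let $\rho=\bar Z'\tilde c$, which tends in probability to $\Lambda'F'c_0=0$. By (1), $\bar Y=\Delta\iota+\bar u-\bar Eb_N+\bar Zb_N$, and so

$$
\tilde\Delta-\Delta=\tilde c'(\bar u-\bar Eb_N)+\rho'b_N.\tag{7}
$$

The normal equations for $\tilde w$ read $\hat f\rho=h\tilde w$. Since $\hat f=f\bar\Lambda+O_p(N^{-1/2})$ and $\sqrt Nh\to0$, they give $f\bar\Lambda\rho=o_p(N^{-1/2})$. Because $f$ has full column rank, $\bar\Lambda\rho=o_p(N^{-1/2})$. Hence

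$$
\rho'b_N=(\bar\Lambda\rho)'(\bar\Lambda\bar\Lambda')^{-1}\bar\gamma=o_p(N^{-1/2}).
$$

The convergence in (6) does not require $\Psi$ to be nonsingular. Combining it with (7),

$$
\sqrt n(\tilde\Delta-\Delta)\to_dc_0'(U-\sqrt\kappa\,Wb)\sim N(0,\sigma_0^2),\qquad \sigma_0^2\ge1/K.
$$

(b) Since $c_0'F=0$, we have $c_0'Y_i=\Delta+c_0'u_i$ on $\mathcal I_g$ and $c_0'Z_ib=c_0'E_ib$ on $\mathcal I_\infty$. The group averages of $\|Y_i\|^2$ and $\|Z_i\|^2$ are $O_p(1)$. Replacing $(c_0,b)$ by $(\tilde c,\tilde b)$ therefore changes these quantities by terms whose mean square is $o_p(1)$. By (F2), the two sample variances in (4) converge to $c_0'\Omega c_0$ and $\operatorname{Var}(c_0'Wb)$.

Finally, let $r=k$ and $h=0$. Then $f\Lambda$ has full column rank, so continuity gives $\tilde c\to_pC(F\Lambda)=c_0$ and $\tilde b\to_p\Lambda^{-1}\gamma=b$. Moreover, $\rho=0$. The rest of the argument is unchanged. ∎
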